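# Finite Calculi for Description Logics with Definite Descriptions: Axioms, Locality, and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The description logic $\mathcal{ALC}$ can be extended with local definite descriptions $\{\iota C\}$, which hold only at the unique $C$, or with global ones $\iota C.D$, which hold everywhere or nowhere. The resulting logics $\mathcal{ALC}\iota_L$ and $\mathcal{ALC}\iota_G$ have the same complexity. We ask whether their valid concepts, over a finite non-empty set of roles, can be generated by finitely many schematic axioms and rules without side conditions.

We give such a calculus for $\mathcal{ALC}\iota_G$ and prove that the weaker logic $\mathcal{ALC}\iota_L$ has none, whichever rules are chosen. We also axiomatise $\mathcal{ALC}\iota_L$ with one infinite family of axioms. We then classify all extensions of $\mathcal{ALC}$ by finitely many constructors definable in monadic first-order logic with equality. Such an extension lacks a finite calculus exactly when its constructors are *local*, in a sense that we define and show to be decidable.

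## 1 Introduction

A definite description (DD), such as "the capital of Poland", picks out an object by a property that nothing else has. Artale et al. (2021) brought DDs into description logics as concepts $\{\iota C\}$, which denote the extension of $C$ if it is a singleton and are empty otherwise. Wałęga and Zawidzki (2023) studied a modal operator stating that the unique $C$ is a $D$, written here as $\iota C.D$.

Sochański, Wałęga, and Zawidzki (2026) call these two constructors *local* and *global* DDs. They add them to $\mathcal{ALC}$ separately and together, obtaining $\mathcal{ALC}\iota_L$, $\mathcal{ALC}\iota_G$, and $\mathcal{ALC}\iota$. All three logics are ExpTime-complete, and the first is less expressive than the other two. Their tableau systems treat both types of DDs by similar rules, which suggests that the two types are alike as far as deduction is concerned.

Those tableaux, however, attach individual names to concepts and generate fresh ones. We ask what happens without these devices. *Which type of description can be axiomatised by finitely many schematic rules, and which feature of a constructor decides this?*

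The difficulty can be seen in the concept
$$\{\iota N\}\sqcap A\sqcap\{\iota(N\sqcup\neg A)\},$$
which says "I am the only $N$, and everything is an $A$". If it holds at the end of a role path, then $A$ holds at the beginning. One would like to prove this one edge at a time. But the individuals along the path may have indistinguishable copies, and then local DDs tell them nothing. We show that no finite set of rules gets around this obstacle, and that it is the only obstacle in a large class of logics.

Finite axiomatisations are known for individual constructors in this class: the universal modality (Goranko and Passy 1992), the difference modality (de Rijke 1992), and counting operators (Fine 1972). Infinite schemes indexed by paths appear in early hybrid logics (Blackburn 1993; Gargov and Goranko 1993). The closest negative results concern the need for rules with side conditions in pure extensions of hybrid logic (Blackburn and ten Cate 2006) and products of difference logics (Hampson et al. 2020). Kikot (2015) proved an axiomatisability dichotomy in which the frame condition varies, whereas we vary the constructors. To our knowledge, the three DD logics have not been given Hilbert-style axiomatisations, and no classification of constructors was known.

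Our contributions are the following.

- We give finite calculi for $\mathcal{ALC}\iota_G$ and $\mathcal{ALC}\iota$, and an infinite one for $\mathcal{ALC}\iota_L$ (Section 3).
- We define a decidable notion of locality for finite sets of constructors definable in monadic first-order logic with equality (Section 4).
- We show that no local set has a finite calculus. For $\mathcal{ALC}\iota_L$ the bound is exact: for $k\ge3$, rules with $k$ distinct fillers of existential restrictions suffice for role depth $k$, but not for depth $k+1$ (Section 5).
- We show that every non-local set has a finite calculus whose only proper rules are modus ponens and replacement of equivalents (Section 6).

## 2 Description Logics with Logical Constructors

**Syntax.** We fix a countably infinite set of concept names and a finite non-empty set of roles. A *logical constructor* $Q$ of arity $n$ is given by a first-order formula $\varphi_Q(x)$ built from equality and unary predicates $X_1,\dots,X_n$. Throughout, $\mathcal Q$ is a finite set of logical constructors. The concepts of $\mathcal{ALC}(\mathcal Q)$ are
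$$C ::= A\mid\bot\mid\neg C\mid C\sqcap C\mid\exists r.C\mid Q(C,\dots,C),$$
where $A$ is a concept name, $r$ a role, and $Q\in\mathcal Q$. We use $\top,\sqcup,\to,\leftrightarrow,\forall r$ as abbreviations. The *role depth* of a concept is its maximal nesting of existential restrictions.

**Semantics.** The $\mathcal{ALC}$ constructors are interpreted as usual, and
$$Q(C_1,\dots,C_n)^{\mathcal I}=\{d\mid(\Delta^{\mathcal I},C_1^{\mathcal I},\dots,C_n^{\mathcal I})\models\varphi_Q(d)\}.$$
Both types of DDs are logical constructors:
$$\{\iota C\}^{\mathcal I}=\begin{cases}C^{\mathcal I}&\text{if }|C^{\mathcal I}|=1,\\ \emptyset&\text{otherwise,}\end{cases}\qquad(\iota C.D)^{\mathcal I}=\begin{cases}\Delta^{\mathcal I}&\text{if }|C^{\mathcal I}|=1\text{ and }C^{\mathcal I}\subseteq D^{\mathcal I},\\ \emptyset&\text{otherwise.}\end{cases}$$
A concept is *valid* if it holds everywhere in every interpretation.

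**Calculi.** A *rule* $P_1,\dots,P_n\,/\,C$ consists of finitely many premises and a conclusion, all of them concepts. It is an *axiom* if $n=0$. A *calculus* is a set of rules. Derivations use arbitrary instances of the rules, obtained by substituting concepts for concept names. A calculus *axiomatises* a logic if it derives exactly its valid concepts.

A rule is *admissible* if every instance with valid premises has a valid conclusion. All rules of a calculus that axiomatises the logic are admissible. The *width* of a rule is the number of its *fillers*, that is, of distinct concepts $D$ such that some $\exists r.D$ occurs in it.

The *base calculus* consists of:

- a finite axiomatisation of propositional logic with modus ponens;
- the axioms $\neg\exists r.\bot$ and $\exists r.(A\sqcup B)\leftrightarrow\exists r.A\sqcup\exists r.B$;
- the rules allowing replacement of provably equivalent arguments of each $\exists r$ and each $Q$.

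For its extensions by axioms we use the standard canonical interpretation (Blackburn, de Rijke, and Venema 2001, Ch. 4). Its elements are the maximal consistent sets (MCSs), a concept name holds at the MCSs containing it, and $y$ is an $r$-successor of $x$ if $\exists r.C\in x$ for all $C\in y$. We have $\exists r.C\in x$ iff some $r$-successor of $x$ contains $C$.

## 3 Axiom Systems

### Axioms

In $\mathcal{ALC}\iota_L$ we write
$$[N]A:=\{\iota N\}\sqcap A\sqcap\{\iota(N\sqcup\neg A)\}.$$
In $\mathcal{ALC}\iota_G$ we write instead
$$[N]A:=\iota N.A\sqcap\iota(N\sqcup\neg A).\top,\qquad\{\iota A\}:=A\sqcap\iota A.\top.$$
In both logics, at an individual satisfying $[N]\top$, the concept $[N]A$ says that $A$ holds everywhere. This way of simulating the universal modality comes from the hardness proofs of Wałęga and Zawidzki (2023) and Sochański et al. (2026). The following axioms are common to both logics.

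- (D1) $\{\iota A\}\to A\sqcap[A]\top$
- (D2) $[N](A\sqcap B)\leftrightarrow[N]A\sqcap[N]B$
- (D3) $[N]A\to[N]\forall r.A$
- (D4) $[N](A\leftrightarrow B)\to[N](\{\iota A\}\leftrightarrow\{\iota B\})$
- (D5) $[N]\top\to[N](\{\iota A\}\to B)\sqcup[N](A\to\neg B)$

The calculus $\mathsf H_G$ for $\mathcal{ALC}\iota_G$ extends the base calculus with (D1)–(D5) and:

- (G1) $[N]A\to A$
- (G2) $\iota A.B\to[A]\top$
- (G3) $\exists r.(\iota A.B)\to\iota A.B$
- (G4) $[N]\neg(\{\iota A\}\sqcap B)\to[N]\neg\iota A.B$
- (G5) $[N]\top\to[N]\neg(\{\iota A\}\sqcap B)\sqcup[N]\iota A.B$

Let $\Diamond^{\le0}C:=C$ and $\Diamond^{\le k+1}C:=C\sqcup\bigsqcup_r\exists r.\Diamond^{\le k}C$. The calculus $\mathsf H_k$ for $\mathcal{ALC}\iota_L$ extends the base calculus with (D1)–(D5) and
$$(\mathrm{Far}_k)\qquad\Diamond^{\le k}[N]A\to A.$$
Its rules have width at most $\max(3,k)$.

### Correctness

**Theorem 1.**

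1. $\mathsf H_G$ axiomatises $\mathcal{ALC}\iota_G$. With the additional axiom $\{\iota A\}\leftrightarrow A\sqcap\iota A.\top$ for primitive local DDs, it axiomatises $\mathcal{ALC}\iota$.
2. $\mathsf H_k$ derives only valid concepts, and it derives all valid $\mathcal{ALC}\iota_L$ concepts of role depth at most $k$. Hence $\bigcup_k\mathsf H_k$ axiomatises $\mathcal{ALC}\iota_L$.
3. The valid $\mathcal{ALC}\iota_L$ concepts are exactly those derivable in $\mathsf H_0$ with the additional inference from $\{\iota N\}\to C$ to $C$, where $N$ is a concept name not occurring in $C$.

*Proof sketch.* An MCS containing $[N]\top$ determines a set of MCSs over which $[N]$ quantifies. Doubling those members of this set that contain no local DD turns it into a model. If no suitable MCS is available, we double every MCS, which makes all DDs false. The full proof is in the appendix. ∎

The inference in Statement 3 follows the pattern of Gabbay (1981). Because of its side condition, it is not a rule in our sense.

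## 4 Locality and Finite Axiomatisability

Let $a\ge1$ bound the arities in $\mathcal Q$. A constructor of smaller arity is applied to an $a$-tuple by ignoring its last members. We call the elements of $\{0,1\}^a$ *colours* and put $g=2^a$. An $a$-tuple $\bar C$ of concepts gives each individual $d$ a colour $c(d)$, recording which members of $\bar C$ hold at $d$. The *value* of $\bar C$ at $d$ is the vector of truth values of $Q(\bar C)$ at $d$, for $Q\in\mathcal Q$.

Fix $t$ greater than the quantifier ranks of all $\varphi_Q$. The *histogram* of a colouring $c$ is $h_c(\alpha)=\min(t,|c^{-1}(\alpha)|)$. By the usual Ehrenfeucht–Fraïssé argument, there is a computable finite table $F$ such that the value at $d$ is always $F(c(d),h_c)$.

A *weighted set* is a finite non-empty set $W$ with positive integer weights. The histogram of a colouring $c$ of $W$ counts elements with their weights, and we put
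$$\mathrm{val}_W(x,c)=F(c(x),h_c).$$
Reducing weights above $t$ to $t$ does not change this function. A *weighted interpretation* has a weighted set as its domain and evaluates $\mathcal Q$ by $\mathrm{val}_W$. Replacing each element by as many copies as its weight, with inherited concept names and edges, gives an ordinary interpretation with the same truth values.

**Definition 2.** In a weighted set $W$, an element $x$ *sees* $y\ne x$ if $\mathrm{val}_W(x,c)\ne\mathrm{val}_W(x,c')$ for some colourings that differ only at $y$. It is *sighted* if it sees some element, and *blind* otherwise. The set $\mathcal Q$ is *local* if, for every $n$, some weighted set has a sighted element and at least $n$ blind ones.

By changing colours one at a time, we see that $x$ is blind iff $\mathrm{val}_W(x,c)$ depends only on $c(x)$.

**Example 3.** Local DDs are local. With weights $1,2,\dots,2$, the first element is sighted, while the others never satisfy a local DD.

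A set of constructors whose extensions are always empty or full is not local: if some element sees $z$, then all elements other than $z$ do. This covers global DDs, the universal modality, and global counting. Nor are the two types of DDs together local. A sighted element requires an element of weight 1, which all others then see.

**Theorem 4.** For every finite set $\mathcal Q$ of logical constructors, the following are equivalent:

1. $\mathcal Q$ is not local;
2. the base calculus with finitely many additional axioms axiomatises $\mathcal{ALC}(\mathcal Q)$;
3. some finite calculus axiomatises $\mathcal{ALC}(\mathcal Q)$;
4. some calculus with rules of bounded width axiomatises $\mathcal{ALC}(\mathcal Q)$.

These conditions are decidable from the formulas $\varphi_Q$.

*Proof.* The implications $2\Rightarrow3\Rightarrow4$ are immediate. Theorem 11 gives $4\Rightarrow1$, and Theorem 16 gives $1\Rightarrow2$.

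For decidability, describe a weighted set by the numbers $n_1,\dots,n_t$ of elements of each weight. The statement that an element of weight $j$ is sighted is definable in Presburger arithmetic: quantify over how many elements of each weight receive each colour in two colourings, and consult $F$. So locality is expressed by a computable Presburger sentence. ∎

Both remaining implications use the fact that a sighted element sees almost everything.

**Lemma 5.** A sighted element of a weighted set sees all but fewer than $2t$ of the other elements.

*Proof.* Let $c,c'$ witness that $x$ sees $z$, and suppose that $x$ does not see $2t$ other elements. In both colourings, recolour $t$ of them with $c(z)$ and the other $t$ with $c'(z)$. This changes neither value at $x$. But the two colourings now have the same histogram and agree at $x$, a contradiction. ∎

We need some notation for describing weighted sets by concepts. A *partition* is a finite family $E=(E_u)_{u\in Z}$ of concepts, its *blocks*, that are pairwise disjoint and exhaustive by propositional logic. For a colouring $\gamma$ of $Z$, let $E[\gamma]$ be the tuple of unions of blocks that gives $E_u$ the colour $\gamma(u)$. A *generic* partition has the form
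$$A_1,\quad A_2\sqcap\neg A_1,\quad\dots,\quad\neg A_1\sqcap\dots\sqcap\neg A_{n-1}$$
for distinct concept names. Up to propositional equivalence, every partition with $n$ blocks is an instance of it.

Let $B$ be a generic partition indexed by $Z$, let $u\in Z$, and let $p$ map colourings of $Z$ to values. We write $\Theta(u,p)$ for the conjunction of $B_u$ with the concepts saying "$B[\gamma]$ has value $p(\gamma)$", for all $\gamma$. In an interpretation $\mathcal I$, the indices of the non-empty blocks form a weighted set $W\subseteq Z$, weighted by block sizes cut off at $t$. Then
$$\Theta(u,p)^{\mathcal I}\ne\emptyset\quad\text{iff}\quad u\in W\text{ and }\mathrm{val}_W(u,\gamma|_W)=p(\gamma)\text{ for all }\gamma.\tag{$*$}$$

## 5 Local Constructors

In this section $\mathcal Q$ is local. An admissible rule need not preserve truth in a given interpretation. We first show that the rules usable in derivations do preserve it in large finite interpretations. For this we construct a concept that certifies emptiness.

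**Lemma 6.** For each $M\ge(g+1)t$ there is a concept $\mathsf{No}(A)$, containing $A$ and auxiliary concept names, such that:

1. in every interpretation in which $\mathsf{No}(A)$ is non-empty, $A$ is empty;
2. on every domain of size $M$, the auxiliary names can be interpreted so that $\mathsf{No}(\bot)$ holds everywhere.

*Proof.* For colours $\kappa,\alpha$ and a histogram $h$, call $(\kappa,h,\alpha)$ *critical* if $h(\kappa)\ge1$, $h(\delta)=t$ for some $\delta$, and
$$F(\kappa,h)\ne F(\kappa,h[\alpha\mapsto t]).$$
In that case $h(\alpha)<t$, so $\delta\neq\alpha$.

Critical triples exist. By locality, some weighted set with more than $gt$ elements has an $x$ that sees a $z$, as witnessed by $c,c'$. Let $h_0$ be the histogram of $c$ with $z$ omitted. It takes the value $t$ somewhere. Without loss of generality, $F(c(x),h_c)\ne F(c(x),h_0)$. These two histograms differ only at $c(z)$, so $(c(x),h_0,c(z))$ or $(c(x),h_c,c(z))$ is critical.

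Fix a critical triple with $h(\alpha)$ as large as possible, and let $V=\{1,\dots,M\}$ have unit weights. For each $i\in V$ there is a colouring $\gamma_i$ with histogram $h$, with $\gamma_i(i)=\kappa$, and with at least $2t$ elements of colour $\delta$. Obtain $\gamma_i'$ by recolouring $t$ of these, other than $i$, with $\alpha$. Then $\mathrm{val}_V(i,\gamma_i)\ne\mathrm{val}_V(i,\gamma_i')$. So $i$ sees some element of $V$ and, by symmetry, every other element.

Take a generic partition $B_0,\dots,B_M$ with $B_0=A$, and put
$$\mathsf{No}(A):=\bigsqcup_{i\in V}\Theta\big(i,\ \gamma\mapsto\mathrm{val}_V(i,\gamma|_V)\big).$$
For Statement 2, make $B_1,\dots,B_M$ singletons.

For Statement 1, suppose that the $i$th disjunct is non-empty, and let $W$ be as in $(*)$. Since $i$ sees all other elements of $V$, we have $V\subseteq W$. Suppose that also $0\in W$. Extend $\gamma_i$ and $\gamma_i'$ by giving $0$ the colour $\alpha$, and let $h^*$ be the histogram of $\gamma_i$ in $W$. Then $h^*(\delta)=t$, and $\gamma_i'$ has histogram $h^*[\alpha\mapsto t]$. By $(*)$ the two values at $i$ differ, so $(\kappa,h^*,\alpha)$ is critical. But $h^*(\alpha)\ge h(\alpha)+1$, contradicting maximality. ∎

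The next proof uses a substitution by cases, a technique going back to Prucnal (1972).

**Lemma 7.** Consider an admissible rule whose premises are all valid under some substitution $\sigma_0$. If its premises hold everywhere in a finite interpretation $\mathcal I$ with at least $(g+1)t$ elements, then so does its conclusion.

*Proof.* Let $P$ be the conjunction of the premises and $C$ the conclusion. Apply Lemma 6 with $M=|\Delta^{\mathcal I}|$ and auxiliary names not occurring in the rule, and put
$$\chi:=\mathsf{No}\big(\neg(P\sqcap\mathsf{No}(\bot))\big).$$
If $\chi$ is non-empty in an interpretation, then $P$ and $\mathsf{No}(\bot)$ hold everywhere in it. In that case $\chi$ has the same extension as $\mathsf{No}(\bot)$, so $\chi$ holds everywhere too.

For the names $A$ in the rule, let
$$\sigma(A):=(\chi\sqcap A)\sqcup(\neg\chi\sqcap\sigma_0(A)).$$
In each interpretation, either $\chi$ is empty and $\sigma(P)$ has the extension of $\sigma_0(P)$, or $\chi$ and $P$ are full and $\sigma(P)$ has the extension of $P$. Thus $\sigma(P)$ is valid, and so is $\sigma(C)$ by admissibility. Interpret the auxiliary names in $\mathcal I$ as in Lemma 6(2). Then $\chi$ is full, so $C^{\mathcal I}=\sigma(C)^{\mathcal I}=\Delta^{\mathcal I}$. ∎

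We now define a structure in which the constructors overlook part of the domain.

**Definition 8.** Let $X$ be a finite non-empty set. Let $W$ be a weighted set, disjoint from $X$, with a sighted element $o$ and at least $k+|X|+(g+1)t$ blind elements. Choose distinct blind elements $e_1,\dots,e_k$ and put $e_{k+1}=o$. Let $f(\alpha)$ be the value of the constant colouring $\alpha$ in $W$, which is the same at all elements.

The *$k$-ladder* has domain $W\cup X$ and interprets every role as
$$\{(e_i,e_j)\mid 1\le i\le k,\ 1\le j\le i+1\}\ \cup\ \big(X\times(X\cup\{e_1\})\big).$$
The $\mathcal{ALC}$ constructors are evaluated as usual. The value of a colouring $c$ is $\mathrm{val}_W(x,c|_W)$ at $x\in W$, and $f(c(x))$ at $x\in X$.

**Lemma 9.** A concept derivable by admissible rules of width at most $k$ holds everywhere in a $k$-ladder, however the concept names are interpreted.

*Proof.* All derivable concepts are valid, so every rule used in a derivation satisfies the assumption of Lemma 7. Evaluation in the ladder is compositional. It therefore suffices to show that if the premises of such a rule hold everywhere in the ladder, under some interpretation of the names, then so does its conclusion.

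No edge leaves $W$, so the restriction to $W$ is a weighted interpretation with the same truth values. By Lemma 7, the conclusion holds on $W$.

For each filler $D$ of the rule, let $m(D)$ be the least $j$ such that $e_j$ satisfies $D$, if there is one. There are at most $k$ fillers, so we can choose $i\in\{0,\dots,k\}$ with $i+1\ne m(D)$ for all $D$. Put $Y=X\cup\{e_1,\dots,e_i\}$. In the ladder, the value of any colouring $c$ at $y\in Y$ is $f(c(y))$.

We claim that $Y$ can be weighted so that $\mathrm{val}_Y(y,c)=f(c(y))$. Take $|Y|$ blind elements of $W$, and add the weights of all remaining elements to one of them. A colouring of the chosen elements extends to $W$ with the same histogram, so its values are given by $f$. Copy these weights to $Y$. Their sum is at least $(g+1)t$.

Restrict the roles and concept names to $Y$. Every edge leaving $Y$ ends in $e_{i+1}$, and its source also has $e_1,\dots,e_i$ as successors. If $e_{i+1}$ satisfies a filler $D$, then $m(D)\le i$, so a witness for $D$ remains. By induction, all subconcepts of the rule have the same truth values in the weighted interpretation on $Y$ as in the ladder. By Lemma 7, the conclusion holds on $Y$, and hence on $X$. ∎

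**Theorem 10.** In $\mathcal{ALC}\iota_L$, no set of admissible rules of width at most $k$ derives the valid concept $(\mathrm{Far}_{k+1})$. In particular, no finite calculus axiomatises $\mathcal{ALC}\iota_L$.

*Proof.* Take a $k$-ladder with $X=\{x\}$, in which $o$ has weight 1 and all other elements of $W$ have weight 2. Interpret $N$ as $\{o\}$ and $A$ as $W$. Then $[N]A$ holds at $o$, which is $k+1$ steps from $x$, but $A$ fails at $x$. The result follows from Lemma 9. ∎

The concept $(\mathrm{Far}_{k+1})$ has role depth $k+1$. Hence, by Theorem 1(2), the bound is exact for every $k\ge3$.

**Theorem 11.** If $\mathcal Q$ is local, then no calculus with rules of bounded width axiomatises $\mathcal{ALC}(\mathcal Q)$.

*Proof.* Given a bound $k$, take a $k$-ladder with $|X|=2t$, a role $r$, and a generic partition $B$ indexed by $W\cup X$. Let $C$ be the conjunction of
$$(\exists r.)^{k+1}\,\Theta\big(o,\ \gamma\mapsto\mathrm{val}_W(o,\gamma|_W)\big)$$
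and the concepts $\exists r.B_x$ for $x\in X$. When each $B_u$ is interpreted as $\{u\}$, the concept $C$ holds in the ladder at the elements of $X$. By Lemma 9, admissible rules of width at most $k$ do not derive $\neg C$.

Suppose that $C$ is non-empty in an ordinary interpretation. By $(*)$, the weighted set of non-empty blocks contains $o$ and all of $X$, and in it $o$ is sighted but sees no element of $X$. This contradicts Lemma 5, so $\neg C$ is valid. ∎

## 6 Non-Local Constructors

Now let $\mathcal Q$ be non-local. Fix $b\ge1$ such that no weighted set has both a sighted element and $b$ blind ones. Let $\mathsf V_m$ be the base calculus extended with all valid concepts of size at most $m$ as axioms. Up to renaming, there are finitely many of these.

We show that $\mathsf V_m$ is complete for large $m$. The first step is to bound distances in its canonical interpretation, a strategy familiar from finite basis proofs in universal algebra (Baker 1977).

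For an MCS $x$, the colour and the value $\mathrm{val}(x,\bar C)$ of a tuple $\bar C$ are read off from membership in $x$. By replacement, tuples that colour all MCSs alike have the same values. Write $\bar C[E:=\bar D]$ for the tuple with members $(C_j\sqcap\neg E)\sqcup(D_j\sqcap E)$. A concept $E$ is *irrelevant* to $x$ if
$$\mathrm{val}(x,\bar C)=\mathrm{val}(x,\bar C[E:=\bar D])\quad\text{for all }\bar C,\bar D.$$
The concepts irrelevant to $x$ include $\bot$ and are closed under finite unions and provable strengthening. We say that $x$ *depends on* an MCS $y$ if $y$ contains no concept irrelevant to $x$. Then:

> (†) If $\bar C$ and $\bar D$ give the same colour to each MCS on which $x$ depends, then $\mathrm{val}(x,\bar C)=\mathrm{val}(x,\bar D)$.

Indeed, let $E$ say that the two colours differ. If $E$ were not irrelevant, it would be consistent with the negations of all irrelevant concepts. Then $x$ would depend on an MCS containing $E$.

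Call $x$ *blind* if it depends on no $y\ne x$, and *sighted* otherwise. An MCS $x$ is blind iff its values are determined by its own colour. One direction is (†). For the other, note that every concept outside $x$ is then irrelevant to $x$.

In the rest of this section, paths and distances refer to the directed graph formed by role edges and dependencies.

**Lemma 12.** For every $n$, the following holds for all sufficiently large $m$. Let $x_1,\dots,x_\ell$, with $1\le\ell\le n$, be within distance $n$ from a single MCS. Let $(E_u)_{u\in Z}$ be a partition with $|Z|\le n$ and $E_{u_i}\in x_i$. Then there is a weighted set $W\subseteq Z$ containing all $u_i$ such that
$$\mathrm{val}(x_i,E[\gamma])=\mathrm{val}_W(u_i,\gamma|_W)\quad\text{for all }i\text{ and }\gamma.$$

*Proof.* Let $x$ be the common MCS. Take a generic partition $B$ and a substitution $\sigma$ making each $\sigma(B_u)$ equivalent to $E_u$. Put $T_i=\Theta(u_i,\ \gamma\mapsto\mathrm{val}(x_i,E[\gamma]))$, so that $\sigma(T_i)\in x_i$.

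Walk backwards along a path of length at most $n$ from $x$ to $x_i$, starting with $T=T_i$. At an edge from $y$ to $y'$ with $\sigma(T)\in y'$, update $T$ as follows.

- For an $r$-edge, replace $T$ by $\exists r.T$.
- For a dependency, take fresh tuples of names $\bar A,\bar A'$, and replace $T$ by the concept saying that $\bar A$ and $\bar A[T:=\bar A']$ have different values. Since $\sigma(T)$ is not irrelevant to $y$, we can extend $\sigma$ so that the instance of this concept belongs to $y$.

In both cases, the instance of the new concept belongs to $y$. Moreover, whenever the new concept is non-empty in an interpretation, so is the old one.

Let $\chi$ be the conjunction of the $\ell$ resulting concepts. Then $\sigma(\chi)\in x$, and the size of $\chi$ is bounded in terms of $n$ and $\mathcal Q$. If $\chi$ were unsatisfiable, $\neg\chi$ would be an axiom for large $m$, contradicting the consistency of $x$. So all $T_i$ are non-empty in a single interpretation, and $(*)$ provides $W$. ∎

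Fix an MCS $x$, and let $R$ be the set of MCSs reachable from it, including $x$ itself. The lower bounds on $m$ below do not depend on $x$.

**Lemma 13.** For sufficiently large $m$, if $R$ contains a sighted MCS, then all of $R$ is within distance $b+2t$ from $x$.

*Proof.* We establish two claims.

(a) *Every MCS reachable from a sighted $y$ is within distance $2t$ from $y$.* Otherwise there is a shortest path $y=y_0,\dots,y_{2t+1}$. As $y$ depends on none of $y_2,\dots,y_{2t+1}$, each of them contains a concept irrelevant to $y$. Choose tuples $\bar C,\bar D$ that give $y$ the same colour but different values. Form the partition into the Boolean cells generated by these irrelevant concepts, the members of $\bar C,\bar D$, and one separating concept for each pair of the $y_i$. Its size is bounded in terms of $\mathcal Q$.

Apply Lemma 12 to the $y_i$. In the resulting weighted set, the block of $y$ is sighted but sees none of the $2t$ blocks of $y_2,\dots,y_{2t+1}$. This contradicts Lemma 5.

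(b) *No MCS has both a sighted MCS and $b$ distinct blind ones within distance $b$.* Otherwise, take a partition generated by concepts separating these MCSs and by two tuples witnessing sightedness. Lemma 12 gives a weighted set with a sighted element and $b$ blind ones, contrary to the choice of $b$.

Consider a shortest path from $x$ to a sighted MCS. Its length is less than $b$, since otherwise its last $b+1$ members contradict (b). By (b) again, every shortest path from $x$ of length at least $b$ has a sighted MCS among its first $b$ members. By (a), it continues for at most $2t$ further steps. ∎

Call a partition $(E_u)_{u\in Z}$ *proper* if each block belongs to some member of $R$. Call it *good* if $Z$ can be weighted so that
$$\mathrm{val}(y,E[\gamma])=\mathrm{val}_Z(u,\gamma)\quad\text{for all }\gamma\text{ and all }y\in R,\ u\in Z\text{ with }E_u\in y.$$

**Lemma 14.** For every $k$ and all sufficiently large $m$, every proper partition with at most $k$ blocks is good.

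*Proof.* Suppose that $R$ contains a sighted MCS. Classify the members $y$ of $R$ by their block and by the function $\gamma\mapsto\mathrm{val}(y,E[\gamma])$. The number of classes is bounded in terms of $k$ and $\mathcal Q$. By Lemma 13, we can apply Lemma 12 to a set of representatives. Every block is represented, so we obtain weights on all of $Z$, as required.

Suppose instead that all members of $R$ are blind. Each $y\in R$ then has a function $f_y$ from colours to values. Applying Lemma 12 to the ends of an edge and the one-block partition shows that they have the same function. So all $f_y$ equal a single $f$.

If a proper partition has $j\le k$ blocks, then $|R|\ge j$. Hence there are $j$ distinct MCSs within distance $j$ from $x$. Apply Lemma 12 to them and to a partition with $j$ blocks that separates them. This gives a weighted set of size $j$ in which the value of any $\gamma$ at any $u$ is $f(\gamma(u))$. Its weights make the original partition good. ∎

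Next we remove the bound on the number of blocks. The argument resembles the proofs that full homomorphism problems have finitely many minimal obstructions (Feder and Hell 2008; Ball, Nešetřil, and Pultr 2010).

**Lemma 15.** For sufficiently large $m$, every proper partition is good.

*Proof.* Let $q=\binom{g+1}{2}$ and $k=g+1+t^q\,(2+gt(t+2))$, and take $m$ as in Lemma 14. We use induction on $|Z|$ and may assume that $|Z|>k$. Merging any two blocks gives a good partition, whose weights we take from $\{1,\dots,t\}$.

Fix $Z_0\subseteq Z$ with $g+1$ elements. For each of its $q$ pairs, fix a weighting that makes the partition with this pair merged good. Every colouring $\gamma$ of $Z$ is constant on one of these pairs. Hence, for $y\in R$ with $E_u\in y$, the value $\mathrm{val}(y,E[\gamma])$ equals $F(\gamma(u),h)$, where $h$ is the histogram of $\gamma$ under the weighting for that pair. Denote this value by $v(u,\gamma)$.

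Call two elements of $Z\setminus Z_0$ *twins* if they have equal weights under each of the $q$ weightings. A permutation $\pi$ of a twin class preserves all these weightings and fixes $Z_0$, so
$$v(u,\gamma\circ\pi)=v(\pi(u),\gamma).$$

Some twin class has at least $2+gt(t+2)$ members. Pick two of them, $u_1$ and $u_2$, and a weighting $w$ that makes the partition with $u_1,u_2$ merged good. Among the remaining members of the class, there is a set $J$ of $g(t+2)$ elements with the same $w$-weight $j$. Define $w'$ on $Z$ by giving $u_1$ and $u_2$ weight $j$ and following $w$ elsewhere.

Let $\gamma$ be any colouring of $Z$. Some $t+2$ elements of $J$ have a common colour $\alpha$. Let $\pi$ exchange $u_1,u_2$ with two of them. Then $\gamma\circ\pi$ gives the colour $\alpha$ to $u_1$, $u_2$, and at least $t$ other elements, so its histograms under $w$ and $w'$ coincide. Since $\pi$ preserves $w'$, both equal the $w'$-histogram $h'$ of $\gamma$. Therefore
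$$v(u,\gamma)=v(\pi(u),\gamma\circ\pi)=F(\gamma(u),h'),$$
and $w'$ makes the partition good. ∎

**Theorem 16.** If $\mathcal Q$ is not local, then $\mathsf V_m$ axiomatises $\mathcal{ALC}(\mathcal Q)$ for some $m$.

*Proof.* Soundness is immediate. Take $m$ as in Lemma 15, a consistent concept $C$, and an MCS $x$ containing $C$. The *type* of an MCS is the set of subconcepts of $C$ that it contains. Let $Z$ be the set of types of members of $R$. For $u\in Z$, let $E_u$ be the conjunction describing $u$, and add the complement of the union of these concepts to one of them. This partition is proper, and hence good.

Give $Z$ the corresponding weights. Let a concept name hold at the types containing it. Put an $r$-edge from $u$ to $u'$ if there is one from a member of $R$ of type $u$ to a member of type $u'$. We show by induction that a subconcept of $C$ holds at $u$ iff it belongs to $u$.

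The $\mathcal{ALC}$ cases are those of ordinary filtration, since $R$ is closed under role edges. For $Q(\bar D)$, with $\bar D$ padded by $\bot$ if necessary, let $\gamma$ be the colouring of $Z$ given by $\bar D$. The tuples $\bar D$ and $E[\gamma]$ colour $R$ alike, and $R$ is closed under dependencies. So, for $y\in R$ of type $u$, (†) and goodness give
$$\mathrm{val}(y,\bar D)=\mathrm{val}(y,E[\gamma])=\mathrm{val}_Z(u,\gamma).$$
This completes the induction. Thus $C$ holds at the type of $x$ in a weighted interpretation, and so it is satisfiable. ∎

## 7 Conclusions

Local and global definite descriptions have the same complexity but differ in their axiomatisability. Global descriptions admit a finite schematic calculus. Local ones require infinitely many schemes, or an additional device such as a freshness condition. For finite sets of constructors definable in monadic first-order logic with equality, locality is the exact and decidable boundary between these two cases.

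Our results concern unrestricted roles, and we leave open how the boundary moves under role axioms such as transitivity. The general construction also produces very large calculi. It would be useful to know when short ones, like $\mathsf H_G$, exist.

## Proof Details

### Proof of Theorem 1

**Soundness.** In both logics, $[N]A$ holds at $d$ iff $[N]\top$ holds at $d$ and $A$ holds everywhere. The validity of the axioms follows from this and the semantics of DDs. For (D5), note that either $\{\iota A\}$ is contained in $B$, or $A$ is a singleton outside $B$. The inference in Statement 3 preserves validity, because $N$ can be interpreted as any singleton without affecting $C$.

**A model construction.** Work in $\mathsf H_G$ or in some $\mathsf H_k$. Let $o$ be an MCS containing $[N]\top$ for some concept $N$. Put
$$\Phi=\{C\mid[N]C\in o\},$$
and let $U$ be the set of MCSs that include $\Phi$. By (D2) and replacement, $\Phi$ is closed under conjunction and provable consequence, and it contains $\top$. Hence a concept belongs to $\Phi$ iff it belongs to all members of $U$. By (D3), $U$ is closed under role successors. Let $S$ be the set of members of $U$ that contain a concept of the form $\{\iota D\}$.

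**Claim A.** For $y\in U$, we have $\{\iota C\}\in y$ iff $y\in S$ and $y$ is the only member of $U$ containing $C$.

*Proof.* Let $\{\iota C\}\in y$. Then $y\in S$, and $C\in y$ by (D1). Suppose that $C$ belongs to another $z\in U$, and choose $D\in z\setminus y$. By (D5), $\Phi$ contains $\{\iota C\}\to D$ or $C\to\neg D$. But the first is not in $y$ and the second is not in $z$.

Conversely, let $\{\iota D\}\in y$, and let $y$ be the only member of $U$ containing $C$. By the first part, $y$ is also the only member containing $D$. So $C\leftrightarrow D$ belongs to $\Phi$, and (D4) gives $\{\iota C\}\in y$. ∎

**Claim B.** Every concept belonging to a member of $U$ is satisfiable.

*Proof.* Restrict the canonical interpretation to $U$, and replace each element outside $S$ by two copies with inherited concept names and edges. We show by induction that a concept holds at a copy of $y\in U$ iff it belongs to $y$. The $\mathcal{ALC}$ cases are standard.

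*Case $\{\iota C\}$.* By the induction hypothesis, the extension of $C$ is a singleton iff exactly one member of $U$ contains $C$ and that member lies in $S$. The case now follows from Claim A.

*Case $\iota C.D$.* By the same argument, $\iota C.D$ is true iff some member of $U$ contains $\{\iota C\}\sqcap D$. If none does, the negation of this concept lies in $\Phi$, and (G4) gives $\neg\iota C.D\in\Phi$. If one does, that negation is not in $\Phi$, and (G5) gives $\iota C.D\in\Phi$. ∎

**Statement 1.** Let $C$ be $\mathsf H_G$-consistent, and let $x$ be an MCS containing it. If $x$ contains some $\iota N.D$, then (G2) allows us to take $o=x$. By (G1) we have $x\in U$, so Claim B applies.

Otherwise, by (G3), no MCS reachable from $x$ along role edges contains a DD. Restrict the canonical interpretation to these MCSs and double all of them. No extension is then a singleton, so all DDs are false, and truth coincides with membership. Thus $C$ is satisfiable.

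In $\mathcal{ALC}\iota$, the additional axiom and replacement make every concept provably equivalent to an $\mathcal{ALC}\iota_G$ concept.

**Statement 2.** Let $C$ be $\mathsf H_k$-consistent and of role depth at most $k$, and let $x$ be an MCS containing it. Suppose that an MCS $o$ at most $k$ role edges from $x$ contains some $\{\iota N\}$. By (D1), $[N]\top\in o$. For each $D\in\Phi$ we have $\Diamond^{\le k}[N]D\in x$, so $D\in x$ by $(\mathrm{Far}_k)$. Hence $x\in U$, and Claim B applies.

If there is no such $o$, double every element of the canonical interpretation, so that all DDs are false. By induction on $D$, truth of $D$ coincides with membership at every MCS within $j\le k$ role edges from $x$, provided that $D$ has role depth at most $k-j$. So $C$ holds at the copies of $x$.

**Statement 3.** Let $C$ be valid and $N$ fresh. Suppose that an MCS $o$ of $\mathsf H_0$ contains $\{\iota N\}\sqcap\neg C$. Then $[N]\top\in o$ by (D1), and $o\in U$ by $(\mathrm{Far}_0)$. Claim B makes $\neg C$ satisfiable, a contradiction. Hence $\mathsf H_0$ derives $\{\iota N\}\to C$, and the additional inference yields $C$. ∎
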